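\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bB}{\bar B}
\newcommand{\bn}{\bar n}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}

\title{Optimization of Linear Graph Neural Networks:\\ Global Convergence from the Output Weights Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Zhang, Jegelka and Kawaguchi (2021) showed that gradient flow drives the squared loss of a linearized Graph Neural Network (GNN) to its global minimum at a linear rate, provided that two spectral quantities stay bounded away from zero. Their proof follows every layer and resolves the interactions that skip connections create. We derive the same bounds, with and without skip connections, from one lemma whose proof takes a few lines and differentiates only the output weights. The hypotheses and constants are unchanged. Their theorem on skip connections also has two supplementary parts. A three-node graph shows that these are false as stated. We determine exactly when they hold for all labels and initializations, and in those cases they follow from the same lemma.
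\end{abstract}

\section{Introduction}

Graph Neural Networks (GNNs) \citep{scarselli,kipf} compute features of a node by alternating aggregation over its neighbors with trainable maps. In multiscale GNNs \citep{jk}, skip connections pass the features of every layer to the output. Even with linear activation, the training loss of either architecture is non-convex.

\citet{xu} nevertheless proved linear convergence rates for both. Their argument has four stages. They compute the Jacobian of the output with respect to every layer, derive the dynamics of the products of the weight matrices, regroup the resulting cross terms into squares, and integrate a least-squares estimate. The final rates, however, involve only the graph features and the matrices that map them to the hidden features. This suggests a question:
\begin{center}
\textit{Does a convergence proof need to know how the hidden layers move?}
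\end{center}

It does not. Under gradient flow, the loss falls at a speed equal to the squared norm of the gradient, and this is at least the squared norm of the gradient in the output weights. As a function of those weights, the loss is an ordinary least-squares objective. The first three stages can therefore be dropped, and one argument covers both architectures. Its ingredients are known: the use of the output layer alone appears in \citet{nguyen}, and the least-squares estimate is the Polyak--\L{}ojasiewicz inequality \citep{polyak,karimi}. Our contribution is to show that they suffice. We prove everything that we use.

This gives the global convergence result of \citet{xu}, their Theorems~1 and~2(i), at full strength. Parts (ii) and (iii) of their Theorem~2 compare a multiscale GNN with GNNs that have no skip connections. \emph{These two parts cannot be proved as stated, because they are false.} We give a counterexample, and we prove them under an additional condition that we show to be necessary.

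Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:conv} contains the convergence theorems with complete proofs. Section~\ref{sec:acc} recovers the formula for the speed of training. Our three theorems are numbered like their counterparts in \citet{xu}. The Appendix proves the remaining statements, on which the convergence theorems do not depend.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Background}

A graph on $n$ nodes enters through a feature matrix $X\in\R^{m_x\times n}$ and an arbitrary aggregation matrix $S\in\R^{n\times n}$. For instance, GIN \citep{gin} uses $S=A+I$, where $A$ is the adjacency matrix. A set $\I$ of $\bn$ nodes carries labels $Y\in\R^{m_y\times\bn}$, and $M_{*\I}$ consists of the columns of $M$ indexed by $\I$. For depth $H$, the graph features at scale $l$ and their stack are
\[
Q_l:=X(S^l)_{*\I},\qquad Q:=[Q_0^\top,\dots,Q_H^\top]^\top .
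\]
\citet{xu} write $(G_H)_{*\I}$ for $Q$.

All norms and inner products are Frobenius. For $M\in\R^{a\times b}$, let $\smin(M)$ be its $\min(a,b)$-th largest singular value, and let $P_M\in\R^{b\times b}$ be the orthogonal projection onto its row space. The eigenvalues of $M^\top M$ on that space are the squares of the nonzero singular values, so
\begin{equation}\label{eq:proj}
MP_M=M,\qquad M^\top M\succeq\smin^2(M)\,P_M .
\end{equation}

\subsection{Problem Setup}

The hidden weights are $B=(B_{(1)},\dots,B_{(H)})$, with $B_{(l)}\in\R^{m_l\times m_{l-1}}$ and $m_0=m_x$. The hidden features are $X_{(0)}=X$ and $X_{(l)}=B_{(l)}X_{(l-1)}S$. We write $\bB^{(i:l)}:=B_{(l)}\cdots B_{(i)}$, an empty product being $I$. Thus $(X_{(l)})_{*\I}=\bB^{(1:l)}Q_l$.

\begin{definition}[Linear GNN]\label{def:lin}
With output weights $W=W_{(H)}\in\R^{m_y\times m_H}$, the prediction on the labeled nodes is $\hat Y=W\bB^{(1:H)}Q_H$.
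\end{definition}

\begin{definition}[Multiscale linear GNN]\label{def:multi}
With output weights $W=[W_{(0)},\dots,W_{(H)}]$, where $W_{(l)}\in\R^{m_y\times m_l}$, the prediction is $\hat Y=\sum_{l=0}^H W_{(l)}\bB^{(1:l)}Q_l$.
\end{definition}

Except in Theorem~\ref{thm:acc}, the loss is $L(W,B)=\|\hat Y-Y\|^2$. Its infimum is denoted by $L_k^*$ for the $k$-layer linear GNN and by $L^*_{1:H}$ for the multiscale linear GNN.

\section{Convergence Analysis}\label{sec:conv}

All weights follow the gradient flow $\dot W_t=-\nabla_WL$, $\dot B_t=-\nabla_BL$ from an arbitrary point $(W_0,B_0)$. Write $L(t):=L(W_t,B_t)$. By the chain rule,
\begin{equation}\label{eq:energy}
-\dot L=\|\nabla_WL\|^2+\|\nabla_BL\|^2 .
\end{equation}
In particular, the weights travel a distance of at most $\sqrt{TL(0)}$ by time $T$, so the flow exists for all time. The rates are expressed through
\[
\lambda_T^{(l)}:=\inf_{t\in[0,T]}\lambda_{\min}\big((\bB_t^{(1:l)})^\top\bB_t^{(1:l)}\big),\qquad
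\lambda_T^{(1:H)}:=\min_{0\le l\le H}\lambda_T^{(l)} .
\]

\subsection{Linearized GNNs}

\begin{theorem}\label{thm:lin}
For an $H$-layer linear GNN and every $T>0$,
\[
L(T)-L_H^*\le(L(0)-L_H^*)\,e^{-4\lambda_T^{(H)}\smin^2(Q_H)T}.
\]
\end{theorem}

We deduce this from a lemma in which the features $\Phi$ may depend on the hidden weights in any smooth way.

\begin{lemma}\label{lem}
Let $L(W,B)=\|W\Phi(B)-Y\|^2$ with $\Phi$ smooth, and let $P$ be an orthogonal projection with $\Phi(B)P=\Phi(B)$ for all $B$. Suppose that $\mu\ge0$ and that $\Phi(B_t)^\top\Phi(B_t)\succeq\mu P$ along the gradient flow for $0\le t\le T$. Then, for every $c\ge\inf_{W,B}L$,
\[
L(T)-c\le(L(0)-c)\,e^{-4\mu T}.
\]
\end{lemma}

\begin{proof}
Let $R=W\Phi-Y$. Since $R(I-P)=-Y(I-P)$, Pythagoras' theorem gives
\begin{equation}\label{eq:pyth}
L=\|RP\|^2+\|Y(I-P)\|^2\qquad\text{for all }(W,B).
\end{equation}
The last term is a constant lower bound on $L$, so it is at most $c$. Hence $\|RP\|^2\ge L-c$. As $\nabla_WL=2R\Phi^\top$, equation \eqref{eq:energy} yields
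\begin{equation}\label{eq:chain}
-\dot L\;\ge\;4\tr(R\,\Phi^\top\Phi\,R^\top)\;\ge\;4\mu\|RP\|^2\;\ge\;4\mu(L-c).
\end{equation}
Thus $e^{4\mu t}(L(t)-c)$ is non-increasing on $[0,T]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Apply Lemma~\ref{lem} with $\Phi=\bB^{(1:H)}Q_H$, $P=P_{Q_H}$ and $c=L_H^*$. By \eqref{eq:proj}, we have $\Phi P=\Phi$, and $\Phi^\top\Phi\succeq\lambda_T^{(H)}Q_H^\top Q_H\succeq\lambda_T^{(H)}\smin^2(Q_H)P$ on $[0,T]$.
\end{proof}

\subsection{Multiscale Linear GNNs}

Skip connections only add rows to $\Phi$. Part (i) of the next theorem is the global convergence bound, exactly as in \citet{xu}. Parts (ii) and (iii) differ from theirs only in excluding the following scales.

\begin{definition}[Exceptional scale]
A scale $k\in\{0,\dots,H\}$ is \emph{exceptional} if $\smin(Q_k)>0$, all of $m_1,\dots,m_k$ are at least $m_x$, and $\rank Q_k<\rank Q$.
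\end{definition}

\begin{theorem}\label{thm:multi}
Consider an $H$-layer multiscale linear GNN. Let $T>0$ and $\mu_k:=\lambda_T^{(k)}\smin^2(Q_k)$.
\begin{enumerate}
\item[(i)] \emph{(General).} With no further assumption,
\[
L(T)-L^*_{1:H}\le(L(0)-L^*_{1:H})\,e^{-4\lambda_T^{(1:H)}\smin^2(Q)T}.
\]
\item[(ii)] \emph{(Boundary cases).} If $H'\in\{0,\dots,H\}$ is not exceptional, then
\[
L(T)-L^*_{H'}\le(L(0)-L^*_{H'})\,e^{-4\mu_{H'}T}.
\]
\item[(iii)] \emph{(Monotonic expressive power).} Let $0\le l<l'\le H$, and let $L_l^*,\dots,L_{l'}^*$ be monotone with largest term $L^*_{l''}$. If none of $l,\dots,l'$ is exceptional, then
\[
L(T)-L^*_{l''}\le(L(0)-L^*_{l''})\,e^{-4\sum_{k=l}^{l'}\mu_kT}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Phi$ be the stack of the blocks $\bB^{(1:k)}Q_k$ for $0\le k\le H$, and let $P=P_Q$. Then $\hat Y=W\Phi$ and $\Phi P=\Phi$, and on $[0,T]$,
\begin{equation}\label{eq:gram}
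\Phi^\top\Phi\succeq\sum_{k=0}^H\lambda_T^{(k)}Q_k^\top Q_k .
\end{equation}
The sum dominates $\lambda_T^{(1:H)}Q^\top Q\succeq\lambda_T^{(1:H)}\smin^2(Q)P$, so Lemma~\ref{lem} gives (i).

If $k$ is not exceptional, then $\smin(Q_k)=0$, or $\lambda_T^{(k)}=0$, or $P_{Q_k}=P$. In each case the $k$-th term of \eqref{eq:gram} dominates $\mu_kP$. Moreover, every $L_k^*$ is at least $L^*_{1:H}$, since we may set all output weights other than $W_{(k)}$ to zero. Lemma~\ref{lem} now gives (ii) with $(\mu,c)=(\mu_{H'},L^*_{H'})$, and (iii) with $(\mu,c)=(\sum_{k=l}^{l'}\mu_k,L^*_{l''})$.
\end{proof}

This completes the convergence proofs. The rest of the section explains the restriction in (ii) and (iii).

\paragraph{A counterexample to the unrestricted statements.}
Take GIN aggregation on the path with edges $\{1,2\}$ and $\{2,3\}$. Let $X=(-1,1,0)$, $\I=\{2,3\}$, $Y=0$, and $H=m_1=m_y=1$. Then $XS=(0,0,1)$, so $Q_0=(1,0)$ and $Q_1=(0,1)$. Therefore
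\[
L=W_{(0)}^2+(W_{(1)}B_{(1)})^2,\qquad L_0^*=L_1^*=0,\qquad \mu_0=1 .
\]
The curve $W_{(0)}=0$, $W_{(1)}=B_{(1)}=(1+4t)^{-1/2}$ solves the gradient flow, and along it $L(t)=(1+4t)^{-2}$. Without the restriction, both (ii) with $H'=0$ and (iii) with $(l,l')=(0,1)$ would imply $L(T)\le e^{-4T}$. But $L(1)=1/25>e^{-4}$.

The faulty step is in Appendix~A.4 of \citet{xu}, where the proof of (ii) uses $\hat YP_{Q_{H'}}=\hat Y$. The other scales can move the prediction out of the row space of $Q_{H'}$. Their proof of (iii) relies on the same estimate.

\paragraph{Necessity of the restriction.}
The failure occurs at every exceptional scale (Appendix~\ref{app:sharp}).

\begin{proposition}\label{prop:sharp}
Let $k$ be exceptional and $Y=0$. For some initialization and some $T>0$, the inequality in (ii) fails for $H'=k$, and the inequality in (iii) fails for all $l<l'$ with $l\le k\le l'$.
\end{proposition}

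Theorem~\ref{thm:multi} therefore covers every choice of $X$, $S$, $\I$ and widths for which the original (ii) or (iii) holds for all labels and initializations. An exceptional scale has $\min(m_x,\bn)=\rank Q_k<\bn$, so none exists when $\bn\le m_x$. This includes the standard splits of Cora and Citeseer used by \citet{xu}.

\paragraph{A slower rate at exceptional scales.}
The purpose of (ii) was to show that a multiscale GNN ends up with a loss of at most $L_k^*$ whenever $\mu_k$ stays bounded away from zero. This conclusion survives at every scale (Appendix~\ref{app:slow}).

\begin{proposition}\label{prop:slow}
For a multiscale linear GNN, every $T>0$ and every scale $k$ with $\mu_k>0$,
\[
L(T)-L_k^*\le\frac{\|W_0\|^2}{2T}+\|Y\|\sqrt{\frac{L(0)}{\mu_kT}} .
\]
\end{proposition}

\section{Implicit Acceleration}\label{sec:acc}

\citet{xu} base their discussion of training speed on an exact formula for $\dot L$. Let $L=\ell(\hat Y,Y)$ for any loss that is differentiable in $\hat Y$, and put $V=\partial\ell/\partial\hat Y$. Write $\|v\|_M^2=v^\top Mv$ and
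\[
F_{(l)}=(\bB^{(1:l)})^\top\bB^{(1:l)}\otimes I_{m_y},\qquad
J_{(i,l)}=\bB^{(1:i-1)}\otimes(W_{(l)}\bB^{(i+1:l)})^\top .
\]

\begin{theorem}\label{thm:acc}
Let $K=\{H\}$ for the linear GNN and $K=\{0,\dots,H\}$ for the multiscale linear GNN. Along any gradient flow,
\[
-\dot L=\sum_{l\in K}\big\|\vect[VQ_l^\top]\big\|^2_{F_{(l)}}
+\sum_{i=1}^H\Big\|\sum_{l\in K,\ l\ge i}J_{(i,l)}\vect[VQ_l^\top]\Big\|^2 .
\]
\end{theorem}

The two sums are the two terms of \eqref{eq:energy}, as Appendix~\ref{app:acc} verifies. This explains the central step of the original multiscale proof, in which the cross terms between scales combine into squares: the $i$-th square is $\|\nabla_{B_{(i)}}L\|^2$. That proof computes these squares and then discards them, whereas Lemma~\ref{lem} needs only their sign.

\section{Related Work}

\textbf{Convergence of linear GNNs.}
Theorems~\ref{thm:lin}, \ref{thm:multi}(i) and~\ref{thm:acc}, and the form of the bounds in Theorem~\ref{thm:multi}(ii) and (iii), are due to \citet{xu}. Their proof follows the dynamics of weight products, in the manner of \citet{arora} for feedforward networks. We keep their projection onto the row space of the graph features. At that stage they use $(a-b)^2\ge a^2-b^2$, which fails for $a>b>0$, and identity \eqref{eq:pyth} replaces this step.

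The work closest in aim is that of \citet{tang}, who reorganize the original proof into a more concise form and correct an error that does not affect the main result. We have seen only their abstract, so we cannot compare the two proofs step by step, and we claim no priority for the repair just mentioned. \citet{patel} prove a different rate, in terms of a special initialization, for linear GNNs without skip connections. They also keep a single block of the gradient. Theirs is the first layer, which requires the chain rule through the whole network, and they conclude with a theorem of \citet{chatterjee}. Their rate uses the smallest \emph{nonzero} singular value of $Q_H$. Since \eqref{eq:proj} holds for that value too, the same refinement applies to Theorems~\ref{thm:lin} and~\ref{thm:multi}(i).

\textbf{Gradient inequalities.}
Deriving a linear rate from an inequality like \eqref{eq:chain} goes back to \citet{polyak}, and \citet{karimi} treat least squares without a rank assumption. Decomposing the dynamics into positive semidefinite contributions of the layers is standard for over-parameterized networks \citep{du}. \citet{nguyen} keeps only the output layer to simplify the analysis of deep ReLU networks whose last hidden features can fit all labels. His starting inequality is the case $P=I$, $c=0$ of \eqref{eq:chain}. The projection lets the same idea handle a positive minimum loss. Bounding the hidden Gram matrices from below throughout training is a separate problem, which we do not address; see \citet{zhang} for recent results on two-layer linear networks.

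\section{Conclusion}

The global convergence bounds for linearized GNNs follow from a least-squares inequality for the output weights. The graph, the depth and the skip connections enter only through the Gram matrix of the features. This view also shows that a single scale guarantees its own linear rate when it spans the features of all scales, and that it need not do so otherwise.

\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Since $Y=0$, every $L_l^*$ is zero. The monotonicity hypothesis thus holds, and each inequality in question implies $L(T)\le L(0)e^{-4\mu_kT}$. As $T\to0$, the number $\mu_k$ tends to the initial value of
\[
\nu:=\lambda_{\min}\big((\bB^{(1:k)})^\top\bB^{(1:k)}\big)\,\smin^2(Q_k).
\]
By \eqref{eq:energy}, all of these inequalities fail for small $T$ if $\|\nabla L\|^2<4\nu L$ at the initialization. We construct such a point.

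Let $P=P_{Q_k}$. Since $\rank Q_k<\rank Q$, some $j\ne k$ has $Q_j(I-P)\ne0$. Choose $B$ with
\[
\rank\bB^{(1:k)}=m_x\qquad\text{and}\qquad\bB^{(1:j)}Q_j(I-P)\ne0 .
\]
This is possible because each condition holds outside the zero set of a nonzero polynomial in $B$; for the first we use $m_1,\dots,m_k\ge m_x$. Then $\nu>0$. By rescaling the layers, we can multiply $\bB^{(1:1)},\dots,\bB^{(1:H)}$ by any positive scalars, independently. Enlarging $\bB^{(1:k)}$ if $k\ge1$, or shrinking all these products if $k=0$, we arrange that
\[
\rho:=\sum_{i\ne k}\|\bB^{(1:i)}Q_i\|^2<\nu .
\]

Next choose $W_{(j)}$ with $E:=W_{(j)}\bB^{(1:j)}Q_j(I-P)\ne0$. The matrix $\bB^{(1:k)}Q_k$ has the same row space as $Q_k$, so some $W_{(k)}$ satisfies
\[
W_{(k)}\bB^{(1:k)}Q_k=-W_{(j)}\bB^{(1:j)}Q_jP .
\]
Set the other output weights to zero. At the point $(\varepsilon W,B)$, the prediction is $\varepsilon E$, so $L=\varepsilon^2\|E\|^2$ and $\nabla_{W_{(i)}}L=2\varepsilon E(\bB^{(1:i)}Q_i)^\top$. The block $i=k$ vanishes because $EQ_k^\top=0$, and hence $\|\nabla_WL\|^2\le4\rho L$. Finally, the identity $L(\varepsilon W,\cdot)=\varepsilon^2L(W,\cdot)$ gives $\|\nabla_BL\|^2=O(\varepsilon^4)$. Thus $\|\nabla L\|^2<4\nu L$ for small $\varepsilon>0$. \qed

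\subsection{Proof of Proposition~\ref{prop:slow}}\label{app:slow}

We adapt the usual squared-distance argument for convex gradient flows. Let $P=P_{Q_k}$ and $R=\hat Y-Y$. Identity \eqref{eq:pyth}, applied to the $k$-layer linear GNN, gives $L_k^*\ge\|YP-Y\|^2$. By convexity of $q\mapsto\|q-Y\|^2$,
\[
L-L_k^*\le2\langle R,\hat Y-YP\rangle\le2\langle R,\hat Y\rangle+2\|Y\|\,\|RP\| .
\]
Since $\hat Y=W\Phi$, we have $2\langle R,\hat Y\rangle=\langle\nabla_WL,W\rangle=-\frac12\frac{d}{dt}\|W\|^2$. By \eqref{eq:gram} and \eqref{eq:proj}, $\Phi^\top\Phi\succeq\mu_kP$ on $[0,T]$. The first two inequalities of \eqref{eq:chain} do not use $\Phi P=\Phi$, so they give $-\dot L\ge4\mu_k\|RP\|^2$. As $L$ is non-increasing, for $0\le t\le T$ we obtain
\[
L(T)-L_k^*\le L(t)-L_k^*\le-\frac12\frac{d}{dt}\|W_t\|^2+\|Y\|\sqrt{-\dot L(t)/\mu_k}.
\]
Average over $[0,T]$, and use $\int_0^T\sqrt{-\dot L}\,dt\le\sqrt{TL(0)}$, which follows from the Cauchy--Schwarz inequality. \qed

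\subsection{Proof of Theorem~\ref{thm:acc}}\label{app:acc}

We have $\hat Y=\sum_{l\in K}W_{(l)}\bB^{(1:l)}Q_l$, and $\bB^{(1:l)}=\bB^{(i+1:l)}B_{(i)}\bB^{(1:i-1)}$ for $1\le i\le l$. The gradient of $M\mapsto\langle V,CMD\rangle$ is $C^\top VD^\top$, so
\[
\nabla_{W_{(l)}}L=VQ_l^\top(\bB^{(1:l)})^\top,\qquad
\nabla_{B_{(i)}}L=\sum_{l\in K,\ l\ge i}(W_{(l)}\bB^{(i+1:l)})^\top VQ_l^\top(\bB^{(1:i-1)})^\top .
\]
Insert these into \eqref{eq:energy} and use $\vect[CMD^\top]=(D\otimes C)\vect[M]$. \qed

\end{document}
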